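# Do Loops Need Boundary Repair? A Short Proof of the Storage–Computation Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped ReLU network stores $J$ small modules and makes $T$ calls to them. Its best worst-case uniform error on bounded unit-Lipschitz functions on $[0,1]^d$ was recently shown to be of order $(JT)^{-1/d}$. Much of that proof handles inputs near grid boundaries, where a continuous selector loads a corrupted digit code. We give a short, self-contained proof in which no code is corrupted. Our decoder has no biases, so loading a fraction $\lambda$ of a code produces exactly $\lambda$ times the encoded walk. After a vertical shift of the target, the scaled walk stays below its graph up to the mesh size. A running maximum of cones is then accurate at every input. The proof covers all $1\le J\le T$ and keeps the $O(\sqrt d)$ error constant. Its modules have two hidden layers of width $10d+10$, and its readout is affine. The matching lower bound is proved in full by classical sign counting.

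## 1 Introduction

Calling a stored module many times lets a network grow deeper at fixed storage, as in recurrent-depth language models (Dehghani et al., 2019; Geiping et al., 2025). Anonymous (2026, Theorem 1) determined what this reuse is worth for Lipschitz approximation: $J$ modules and $T$ calls give uniform error of order $(JT)^{-1/d}$, even with modules of width $O(d)$. We follow the numbering of that manuscript. The theorem also appears in Liang & Chen (2026).

The product $JT$ has a simple explanation. Each module stores a code of about $T$ digits for one block of the domain, and an input reads only the code of its own block. But a ReLU network is continuous, so some inputs between blocks receive a mixture or a fraction of the stored codes. The original proof outvotes the resulting errors with $2d+1$ shifted decoders, and it needs a substantial circuit to fit them into width $O(d)$. This raises a question: *can a partly loaded code be made harmless?* We show that it can.

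▷ **An upper bound without boundary repair.** Each code describes a walk along the graph of the target. We store the step length together with the digits, which makes the decoder positively homogeneous. Partial loading then shrinks the walk toward the origin. Once the target is raised by a constant, the region below its graph is star-shaped about the origin, so a shrunken walk still gives valid lower estimates. The network returns the largest estimate it sees. It uses two kinds of module, each given by one formula.

▷ **The full theorem, with smaller modules.** Hidden depth drops from $8+\lceil\log_2d\rceil$ to $2$, width drops from $108d+42$ to $10d+10$, and an affine map replaces the sorting readout. For the lower bound we keep the standard argument and prove the capacity estimate it needs. Neither bound relies on a cited result.

## 2 Background and Related Work

### 2.1 Digit codes and boundary repair

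Describing a Lipschitz function by up and down steps goes back to Kolmogorov & Tikhomirov (1959). Networks can read such descriptions from real numbers by Cantor coding and bit extraction (Siegelmann & Sontag, 1995; Bartlett et al., 1998). Yarotsky (2018) combined bit extraction with a two-scale grid to obtain the optimal rate for untied deep networks. We borrow his two scales, and his division of the blocks into separated classes that are processed one at a time. Zhang et al. (2023) carried digit decoding over to a single repeated module.

A common way to control boundary errors is to take medians of shifted approximants (Lu et al., 2021). This device appears in the recent constructions of Zhang (2026) and Nagler (2026), as well as in the original proof of the frontier.

### 2.2 Cone envelopes and capacity bounds

A Lipschitz function is the supremum of the cones below it (McShane, 1934), and narrow networks can accumulate maxima (Hanin & Sellke, 2017). The closest construction to ours is that of Huang et al. (2026), who build a lower-cone envelope with one recurrent layer driven by a digit program. Our case $J=1$ is a fixed-budget form of the same idea. Their digit stream does not depend on the input, so they never select among codes, which is the step that gains the factor $J$.

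Replacing biases by a state coordinate is also a standard device, used for looped models by Tian & Shen (2026, Appendix E). Our contribution is to combine it with a star-shaped region below the graph, so that continuous code selection needs no repair. Table 1 compares the constructions.

**Table 1:** Uniform approximation of bounded unit-Lipschitz functions by looped networks.

| Work | Range | Width | Hidden depth | Readout | Error |
|---|---|---|---|---|---|
| Zhang et al. (2023) | $J=1$ | $4^{d+5}d$ | $2d+3$ | affine | $O_d(T^{-1/d})$ |
| Huang et al. (2026) | $J=1$, one network for all $T$ | $d+42$ | $1$ | affine | $O_d(T^{-1/d})$ |
| Anonymous (2026) | $1\le J\le T$ | $108d+42$ | $8+\lceil\log_2d\rceil$ | sorting network | $O(\sqrt d\,(JT)^{-1/d})$ |
| This work | $1\le J\le T$ | $10d+10$ | $2$ | affine | $\le64\sqrt d\,(JT)^{-1/d}$ |

We claim no new idea in the lower bound. It uses the grid reduction of Yarotsky (2017), the branch enumeration of Goldberg & Jerrum (1995), and a weak form of the sign-pattern bound of Warren (1968). We prove that form by a critical-point argument of the kind found in Basu et al. (2006).

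## 3 The Multi-Stage Model

**Stages and calls.** We work in the model of Anonymous (2026, Section 3). Let $\rho(t)=\max\{t,0\}$. A module is a feedforward network of affine maps and coordinatewise $\rho$ that sends the state space to itself. For $1\le J\le T$, consider

$$\Phi=R_{\rm out}\circ G_J^{r_J}\circ\cdots\circ G_1^{r_1}\circ A_{\rm in},\qquad r_j\ge1,\qquad\sum_{j=1}^Jr_j\le T,\tag{1}$$

with affine $A_{\rm in}$, modules $G_j$, and a ReLU network $R_{\rm out}$. The $r_j$ consecutive calls of $G_j$ form one *stage*.

**Local size bounds.** An integer $m_d=O(d)$ bounds the state dimension. Integers $q_d,u_d=\widetilde O(d^2)$ bound the stored parameters and the scalar operations of each of the $J+2$ components. These bounds are fixed and large enough to admit the original construction. They therefore admit ours, which is smaller.

**Targets and error.** Let $\Omega=[0,1]^d$, and let $\mathcal F_d^{\rm Lip}$ consist of the functions $\Omega\to[-1,1]$ that are 1-Lipschitz in the Euclidean norm. A *design* $\mathcal A$ fixes the architectures, the stage lengths and some of the coefficients before the target is known. The remaining coefficients $\theta$, which may lie in any component, are fitted to the target. Taking the infimum over designs within the size bounds, set

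$$\mathcal E_d(J,T)=\inf_{\mathcal A}\ \sup_{f\in\mathcal F_d^{\rm Lip}}\ \inf_\theta\ \|f-\Phi_{\mathcal A,\theta}\|_\infty .$$

## 4 The Frontier with Two-Layer Modules

**Theorem 1 (Storage–computation frontier).** *Let $d\ge1$ and $1\le J\le T$ be integers, and put $K=3\max\{q_d,u_d\}$. Then*

$$\tfrac14(14K^2)^{-1/d}\,(JT)^{-1/d}\ \le\ \mathcal E_d(J,T)\ \le\ 64\sqrt d\,(JT)^{-1/d}.\tag{2}$$

*One dense module architecture gives the upper bound for all $J$ and $T$. It has state dimension $3d+4$ and two hidden layers of width $10d+10$. The input map and the readout are affine. Each component uses $O(d^2)$ parameters and operations, counting every matrix entry and bias. The lower bound holds for every design within the size bounds.*

This implies every assertion of Theorem 1 of Anonymous (2026), including its bounds on the modules and on the input and output maps.

### 4.1 Proof scheme

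We outline both bounds here and prove them in Appendix A.

**Upper bound.** Cut $\Omega$ into $n^d$ blocks, each made of $\ell^d$ cells.

*(i) Store a walk.* For each block, one vector encodes a walk that visits all its cells and follows the target's height. The code supplies the horizontal moves as well as the vertical ones, so the network needs no cell counter. A bias-free map replays the walk at any scale (Lemma 2).

*(ii) Keep the highest cone.* Color the blocks by parity. For each color, load the code of the nearby block with a weight in $[0,1]$, replay it, and update a running maximum of cones. No cone is much above the target, and one is close to it at the input. The error is at most $\sqrt d/(n\ell)$ (Lemma 3).

*(iii) Meet the budgets.* Take $n\approx J^{1/d}$ and $\ell\approx T^{1/d}$. Running the $2^d$ colors in turn multiplies the decoding time by $2^d$. After the $d$-th root, this costs only a factor $2$ in the error.

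**Lower bound.** The output signs at $N$ points are determined by the signs of $N\,2^{O_d(T)}$ polynomials in $O_d(J)$ parameters. Counting their sign patterns (Lemma 4) shows that some labeling is missed once $N$ exceeds a constant multiple of $JT$. Small cones with those signs form a hard target.

## 5 Extensions to Other Norms and Targets

**Finite $L^p$ error.** The cube has volume one, so the upper bound in (2) holds in every $L^p$. Our modules already have constant depth and an affine readout. Hence the separate six-layer construction of Anonymous (2026, Proposition 11) is not needed, and one network serves all $p$.

**Hölder targets.** For $[-1,1]$-valued unit $\alpha$-Hölder targets with $0<\alpha\le1$, the same architecture gives error at most $128\,d^{\alpha/2}(JT)^{-\alpha/d}$, and this order is optimal. Appendix A.5 deduces both facts, recovering the bounds of Anonymous (2026, Corollary 12).

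## 6 Discussion

The frontier can be reached without making block selection exact. Table 2 lists what this observation, together with the stored walk, removes from the proof.

**Table 2:** Parts of the original upper bound and their replacements.

| Original construction | Present proof |
|---|---|
| Transition strips, $2d+1$ shifted grids, sorting network | Homogeneity and inequality (3) |
| Shared triangular features, two coordinate representations, masks | One set of registers, reused for each color |
| Cell counter with direction bits and carries | Moves stored in the code |
| Anchor digits, four phase flags, two clocks, gated writes | Starting point loaded directly; loading and decoding in separate modules |
| State normalization and clipping after each call | Not needed |

**Limitations and future work.** Like the original theorem, ours assumes exact arithmetic and long real codes, and it says nothing about training. We choose the stage lengths, as the definition of $\mathcal E_d(J,T)$ allows. We do not reprove the separate theorem on prescribed call sequences (Anonymous, 2026, Theorem 2; sharpened by Liang & Chen, 2026). A prescribed sequence can force all colors to be loaded at the start, so that setting would need another way to share the registers.

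## AI Use Statement

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## Appendix A: Constructions and Proofs

Sections A.1–A.3 prove the upper bound of Theorem 1, and Section A.4 proves the lower bound. Section A.5 treats Hölder targets. For a vector $u$, write $|u|=\max_i|u_i|$.

### A.1 A walk that can be decoded at any scale

Given $f\in\mathcal F_d^{\rm Lip}$, put $g=2+f/\sqrt d$. Then $g\ge1$ and $|g(x)-g(x')|\le|x-x'|$. For $x,p\in\Omega$ and $0\le\lambda\le1$, we have $\lambda p\in\Omega$ and $|p-\lambda p|\le1-\lambda$. Therefore

$$\lambda g(p)\ \le\ g(p)-(1-\lambda)\ \le\ g(\lambda p)\ \le\ g(x)+|x-\lambda p|.\tag{3}$$

The first two inequalities express the star shape of the region below the graph.

Fix integers $n,\ell\ge1$, and set

$$h=\frac1{2n\ell},\qquad F=2\ell^d-1 .$$

Divide $\Omega$ into $n^d$ closed *blocks* of side $1/n$, and each block into $\ell^d$ closed *cells* of side $2h$.

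The decoder acts on triples $w=(\xi,z,a)$. Here $\xi=(p,v)\in\mathbb R^d\times\mathbb R$ holds a position and a height, $z\in\mathbb R^{d+1}$ holds digits, and $a\in\mathbb R$ is a step length. Define

$$S(\xi,z,a)=(\xi+s,\ 3z-6s,\ a),\qquad s_i=\rho(z_i+a)-\rho(z_i-a)-a.\tag{4}$$

For $a\ge0$, the number $s_i$ is $z_i$ clipped to $[-a,a]$. Since (4) has no constant terms, $S(\lambda w)=\lambda S(w)$ for all $\lambda\ge0$.

**Lemma 2 (Block codes).** *For each block $Q$ there are a vector $w_Q\in\mathbb R^{2d+3}$ and points $\xi_k=(p_k,v_k)\in Q\times\mathbb R$, $0\le k<F$, such that:*

*(a) every cell center of $Q$ is some $p_k$, and $|v_k-g(p_k)|\le h$ for all $k$;*

*(b) for all $\lambda\ge0$ and $0\le k<F$, the $\xi$-component of $S^k(\lambda w_Q)$ is $\lambda\xi_k$.*

*Proof. Choose the walk.* List the cells of $Q$ so that consecutive cells share a face. Such a list exists by induction on $d$: go through the layers in order, reversing the list in every second layer. Between each two consecutive centers, insert a common vertex of the two cells. This gives points $p_0,\dots,p_{F-1}$ with $p_{k+1}-p_k\in\{-h,h\}^d$.

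Put $v_0=g(p_0)$. Let $v_{k+1}=v_k+h$ if $v_k\le g(p_{k+1})$, and $v_{k+1}=v_k-h$ otherwise. If $|v_k-g(p_k)|\le h$, then $|v_k-g(p_{k+1})|\le2h$, so the step gives $|v_{k+1}-g(p_{k+1})|\le h$. This proves (a).

*Encode the steps.* Each step $e_k=\xi_{k+1}-\xi_k$ lies in $\{-h,h\}^{d+1}$. Define, working backward,

$$z^{(F-1)}=0,\qquad z^{(k)}=2e_k+\tfrac13z^{(k+1)}\quad(0\le k<F-1).$$

By induction $|z^{(k)}|\le3h$ for all $k$. Hence $|z^{(k)}-2e_k|\le h$ for $k<F-1$, so clipping $z^{(k)}$ coordinatewise to $[-h,h]$ gives $e_k$. Thus

$$S(\xi_k,z^{(k)},h)=(\xi_{k+1},z^{(k+1)},h).$$

With $w_Q=(\xi_0,z^{(0)},h)$, this proves (b) for $\lambda=1$. Homogeneity of $S$ gives it for all $\lambda\ge0$. ∎

### A.2 Uniform accuracy from a running maximum

**Lemma 3 (The network on a grid).** *For all $n,\ell\ge1$, there is a design with the component sizes of Theorem 1 that approximates every $f\in\mathcal F_d^{\rm Lip}$ uniformly within $\sqrt d/(n\ell)$. For $n\ge2$ it has $n^d+2^d$ stages and $n^d+2^dF$ calls. For $n=1$ it has one stage and $F$ calls.*

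*Proof. Step 1. Define the modules.* For $r>0$ and $u\in\mathbb R^d$, let

$$\Delta_r(u)=\sum_{i=1}^d\big[\rho(u_i-r)+\rho(-u_i-r)\big].$$

This function is nonnegative, vanishes when $|u|\le r$, and is always at least $|u|-r$. For a block $Q$ with center $c_Q$, set

$$\lambda_Q(x)=\rho\big(1-\Delta_1(2n(x-c_Q))\big).$$

Then $0\le\lambda_Q\le1$, $\lambda_Q=1$ on $Q$, and $\lambda_Q(x)=0$ when $|x-c_Q|\ge1/n$.

Color each block by the parities of its $d$ grid indices. Distinct centers of the same color are at distance at least $2/n$. So at each $x$, at most one block of each color has $\lambda_Q(x)\ne0$.

The state is $(x,y,w)\in\mathbb R^{3d+4}$, with $y\in\mathbb R$ and $w=((p,v),z,a)$. The loading and decoding modules are

$$
\begin{aligned}
L_Q(x,y,w)&=\big(x,\ y,\ \kappa_Qw+\lambda_Q(x)\,w_Q\big),\\
D(x,y,w)&=\big(x,\ \max\{y,\ v-\Delta_h(x-p)\},\ S(w)\big).
\end{aligned}\tag{5}
$$

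Here the blocks of each color are listed in a fixed order, with $\kappa_Q=0$ for the first and $\kappa_Q=1$ for the others.

Start from $A_{\rm in}(x)=(x,0,0)$. For each color in turn, call its modules $L_Q$ once each in that order, and then call $D$ exactly $F$ times. At the end, output $\sqrt d\,(y-2)$.

If $n=1$, the only block has $\lambda_Q=1$ on all of $\Omega$. In that case we absorb the loading call into the input map by taking $A_{\rm in}(x)=(x,0,w_Q)$. The stage and call counts are now as stated, and only the vectors $w_Q$ depend on $f$.

*Step 2. Bound the error.* Fix $x\in\Omega$. After the loading calls of a color, $w=\lambda w_Q$ for some block $Q$ of that color, with $\lambda=\lambda_Q(x)\in[0,1]$. By Lemma 2(b), the next $F$ calls replace $y$ by the maximum of $y$ and the numbers

$$y_k=\lambda v_k-\Delta_h(x-\lambda p_k),\qquad0\le k<F.$$

By Lemma 2(a) and (3), each of them satisfies

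$$y_k\ \le\ \lambda g(p_k)+h-|x-\lambda p_k|+h\ \le\ g(x)+2h .$$

The initial value $y=0$ obeys the same bound.

Now take a block that contains $x$. In the pass for its color, this block is loaded with $\lambda=1$. Some $p_k$ is the center of a cell containing $x$. Then $|x-p_k|\le h$, so

$$y_k=v_k\ \ge\ g(p_k)-h\ \ge\ g(x)-2h .$$

The final $y$ is therefore within $2h=1/(n\ell)$ of $g(x)$, and the output is within $\sqrt d/(n\ell)$ of $f(x)$.

*Step 3. Count the neurons.* A number $t$ passes through a hidden layer on two neurons, as $\rho(t)-\rho(-t)$. The first hidden layer carries the state on $6d+8$ neurons. It also computes the $2d$ ReLUs in $\Delta$ and, for $D$, the $2d+2$ ReLUs in (4). This takes at most $10d+10$ neurons.

The second hidden layer carries $(x,y,w)$ for $L_Q$, or $(x,y,S(w))$ for $D$. One further neuron computes $\lambda_Q(x)$ for $L_Q$, or $\rho(v-\Delta_h(x-p)-y)$ for $D$. Both maps in (5) are affine in this layer, because $\max\{y,t\}=y+\rho(t-y)$ and $w_Q$ is a stored column of weights. Pad both layers with zeros to width $10d+10$. The resulting dense module has $O(d^2)$ parameters and operations, and so do the affine input and output maps. ∎

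### A.3 Meeting the stage and call budgets

*Proof of the upper bound in Theorem 1.* We use $\lfloor t\rfloor\ge t/2$ for $t\ge1$.

If $J\ge2^{d+2}$, then also $T\ge2^{d+2}$, and we take

$$n=\big\lfloor(J/2)^{1/d}\big\rfloor\ge2,\qquad\ell=\big\lfloor\tfrac12(T/4)^{1/d}\big\rfloor\ge1 .$$

Lemma 3 uses at most $2n^d\le J$ stages and at most $J/2+2(2\ell)^d\le T$ calls. Moreover, $n\ell\ge\frac18(JT/8)^{1/d}$.

If $J<2^{d+2}$, take $n=1$ and $\ell=\lfloor((T+1)/2)^{1/d}\rfloor\ge1$. Lemma 3 uses one stage and $2\ell^d-1\le T$ calls. Moreover, $n\ell\ge\frac12(T/2)^{1/d}\ge\frac14(JT/8)^{1/d}$.

In both cases the error is at most

$$\frac{\sqrt d}{n\ell}\le8^{1+1/d}\sqrt d\,(JT)^{-1/d}\le64\sqrt d\,(JT)^{-1/d}.$$

Finally, (1) asks for exactly $J$ stages, which we reach by the same padding as the original proof. While there are fewer, split a stage with at least two calls into two stages that store separate copies of its module. If there is no such stage, the number of calls is below $J\le T$, so append one call of the identity, which fits the same architecture. Each operation adds one stage, preserves the output, and keeps the number of calls at most $T$. ∎

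### A.4 Sign patterns and the lower bound

**Lemma 4 (Counting sign patterns).** *Let $\nu\ge1$ be an integer, and let $\varphi_1,\dots,\varphi_M$ be real polynomials on $\mathbb R^P$ whose degrees sum to at most $\nu$. As $\theta$ ranges over $\mathbb R^P$, the vector $(\mathbf 1[\varphi_i(\theta)>0])_{i\le M}$ takes at most $(2\nu+1)^P$ values.*

*Proof.* Choose one witness $\theta$ for each value. Take $\delta>0$ smaller than every positive value of any $\varphi_i$ at a witness. Then $\pi=\prod_i(\varphi_i-\delta)$ is nonzero at every witness. For large $A$, the polynomial

$$\Psi(\theta)=A\,\pi(\theta)^2-\sum_{j=1}^P\theta_j^{2\nu+2}$$

is therefore positive at every witness. It is nonpositive where $\pi=0$, and it tends to $-\infty$ as $|\theta|\to\infty$.

For each witness, consider the open set on which every $\varphi_i-\delta$ has the same strict sign as at that witness. These sets are disjoint, and $\pi=0$ on their boundaries. So $\Psi$ attains a positive maximum inside each of them. It thus suffices to bound the size of the set $Z$ of critical points of $\Psi$.

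On $Z$ we have $(2\nu+2)\theta_j^{2\nu+1}=A\,\partial_j(\pi^2)$, and the right side has degree below $2\nu$. Any monomial divisible by some $\theta_j^{2\nu+1}$ therefore agrees on $Z$ with a polynomial of smaller total degree. By induction on degree, every polynomial agrees on $Z$ with a linear combination of the $(2\nu+1)^P$ monomials whose exponents are all at most $2\nu$. Since polynomials interpolate arbitrary values on any finite set, $Z$ has at most $(2\nu+1)^P$ points. ∎

*Proof of the lower bound in Theorem 1.* Fix a design, and put $P=KJ$ and $U=KT$, so that $P\le U$. The design has at most $q_d(J+2)\le P$ parameters and executes at most $u_d(T+2)\le U$ operations. After adding unused parameters, we may assume $\theta\in\mathbb R^P$.

*Count the labelings.* Fix inputs $x_1,\dots,x_N$. Each value $\Phi_\theta(x_i)$ is computed from $\theta$ and constants by at most $U$ additions, subtractions, multiplications and ReLUs. Replace each ReLU by either the identity or zero, in all of the at most $2^U$ ways. For each choice, the ReLU arguments and the output become polynomials in $\theta$. Their degrees are at most $2^U$, since one operation at most doubles the largest degree. Over all inputs and choices, the degrees sum to at most $N(U+1)4^U\le N8^U$.

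Knowing which of these polynomials are positive at $\theta$ determines the labels $\mathbf 1[\Phi_\theta(x_i)>0]$. Indeed, the true choices at the earlier ReLUs identify the polynomial that is the next argument, and its sign gives the next choice. The same applies to the output. By Lemma 4, the number of labelings is at most $(2N8^U+1)^P\le(N\,32^U)^P$. If all $2^N$ labelings occur, then

$$N\le P\log_2N+5PU\le2P\sqrt N+5PU\le\tfrac12N+2P^2+5PU,$$

and hence $N\le14PU$.

*Build a hard target.* Let $k=\lfloor(14PU)^{1/d}\rfloor+1\le2(14PU)^{1/d}$. Take the $x_i$ to be the $N=k^d>14PU$ centers of the grid cubes of side $1/k$. Some labeling of these points never occurs. Write it as signs $\sigma_i=\pm1$, with $+1$ for label $1$, and set

$$f(x)=\sum_{i=1}^N\sigma_i\,\rho\Big(\frac1{2k}-\|x-x_i\|_2\Big).\tag{6}$$

The summands are 1-Lipschitz and are nonzero on disjoint open balls. So $f$ is continuous and piecewise 1-Lipschitz along every segment, and $|f|\le1/(2k)$. Thus $f\in\mathcal F_d^{\rm Lip}$. Every $\theta$ gives the wrong label at some $x_i$, where $f(x_i)=\sigma_i/(2k)$. Consequently

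$$\|f-\Phi_\theta\|_\infty\ge\frac1{2k}\ge\tfrac14(14K^2JT)^{-1/d}.$$

The design was arbitrary, which completes the proof of Theorem 1. ∎

### A.5 Hölder targets

Let $0<\alpha\le1$, and consider targets $f:\Omega\to[-1,1]$ with $|f(x)-f(x')|\le\|x-x'\|_2^\alpha$.

*Upper bound.* Put $\varepsilon=64\sqrt d\,(JT)^{-1/d}$. If $\varepsilon\ge1$, the zero output has error at most $\varepsilon^\alpha$. Otherwise let $\Lambda=\varepsilon^{\alpha-1}\ge1$ and

$$\tilde f(x)=\min_{x'\in\Omega}\big\{f(x')+\Lambda\|x-x'\|_2\big\}.$$

This function is $\Lambda$-Lipschitz with values in $[-1,1]$. Since $t^\alpha\le\varepsilon^\alpha+\Lambda t$ for $t\ge0$, we have $f-\varepsilon^\alpha\le\tilde f\le f$. Apply Theorem 1 to $\tilde f/\Lambda$ and multiply the readout by $\Lambda$. The error for $f$ is at most $\varepsilon^\alpha+\Lambda\varepsilon=2\varepsilon^\alpha\le128\,d^{\alpha/2}(JT)^{-\alpha/d}$.

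*Lower bound.* Between points at Euclidean distance $t$, the function (6) changes by at most $\min\{t,1/k\}\le k^{\alpha-1}t^\alpha$. Multiplying it by $k^{1-\alpha}$ gives an admissible Hölder target with values $\sigma_i/(2k^\alpha)$ at the $x_i$. The same missing labeling forces error at least $1/(2k^\alpha)\ge\frac14(14K^2JT)^{-\alpha/d}$. ∎
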